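\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The cost of dimension in bounding the convex distance to a normal vector by smooth Wasserstein metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaunt and Li bounded the Kolmogorov distance between an arbitrary random vector and a normal vector in $\R^d$ by a power of the metric $d_m$, whose test functions have partial derivatives up to order $m$ bounded by one. Their constant is logarithmic in $d$. We determine how far this extends from orthants to all convex sets. For the standard normal target and fixed $m$, the largest convex distance compatible with $d_m\leq\eps$ is, up to a factor $O(\log d)$,
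\[
\min\big\{1,\ \eps^{1/(m+1)}+(d^{(m-1)/4}\eps)^{2/(m+3)}\big\}.
\]
For $m=1$ the Gaunt--Li bound for this target extends to convex sets with the same order in $d$. For every $m\geq2$ we construct an example in which the extension fails by a power of $d$. When derivatives are measured in operator norm, the exact order is $\min\{1,(d^{m/4}\eps)^{1/(m+1)}\}$.
\end{abstract}

\noindent{\bf Keywords:} Convex distance; smooth Wasserstein distance; multivariate normal approximation; Nazarov's inequality; lower bound

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E15; 60F05; Secondary 52A20

\section{Introduction}

Stein's method and Lindeberg's method for multivariate normal approximation are easiest to apply to smooth test functions. For $h\in C^m(\R^d)$ and $1\le k\leq m$, put
\[
|h|_k=\max_{j_1,\ldots,j_k}\|\partial_{j_1}\cdots\partial_{j_k}h\|,\qquad
|h|_k^{\op}=\sup_{|v_1|,\ldots,|v_k|\leq1}\|\partial_{v_1}\cdots\partial_{v_k}h\|,
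\]
and put $|h|_0=|h|_0^{\op}=\|h\|$. Here $\|\cdot\|$ is the supremum norm and $|v|$ is the Euclidean norm. These methods typically bound
\[
d_m(X,Y)=\sup\big\{|\E h(X)-\E h(Y)|:\ |h|_k\leq1,\ 0\leq k\leq m\big\},
\]
or the smaller metric $d_m^{\op}$ defined in the same way from $|h|_k^{\op}$. With these conventions, $d_1$ and $d_1^{\op}$ are the bounded Wasserstein distances for the $\ell_1$ and $\ell_2$ norms, respectively. Applications often need probabilities of sets instead. The supremum of $|\P(X\in K)-\P(Y\in K)|$ over lower orthants $K$ is the Kolmogorov distance $d_{\mathrm K}(X,Y)$, and the supremum over convex Borel sets is the convex distance $\dc(X,Y)$.

Throughout, $Z$ is a standard normal vector in $\R^d$ and
\[
L=\log(ed).
\]
The letters $C,c$ denote positive absolute constants, and $C_m,c_m$ denote positive constants depending only on $m$. Their values may change from line to line. Using Nazarov's inequality \cite{naz,cck17}, Gaunt and Li \cite[Proposition 2.6]{gl} showed that every random vector $X$ satisfies
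\begin{equation}\label{glbd}
d_{\mathrm K}(X,Z)\leq C_m\big(L^{m/2}d_m(X,Z)\big)^{\frac1{m+1}}.
\end{equation}
Thus the passage from $d_m$ to orthants costs almost nothing in the dimension.

The known bounds for convex sets cost a power of $d$. They rest on the fact that the largest Gaussian surface area of a convex set is of order $d^{1/4}$ \cite{ball,naz}. Nourdin, Peccati and Yang \cite{npy} bounded $\dc^2$ by $Cd^{1/4}$ times the Euclidean Wasserstein distance. The smoothing function of Bentkus \cite{bentkus} gives $\dc^{m+1}\leq Cd^{m/4}d_m^{\op}$ for $m\leq2$. That function has only two bounded derivatives, and mollifying it with a uniformly small error gives the constant $d^{3m/4-1}$ for $m\geq3$. Much better direct bounds are available for sums of independent vectors; see \cite{bentkus,ling,zh1} for convex sets and \cite{cckk} for rectangles. The recent work closest to our upper bounds is that of Zhilova. In \cite{zh1} she removes a Gaussian smoothing whose size is measured by the Frobenius norm of its covariance, which corresponds to the scale $d^{-1/4}$ used below. In \cite[Lemma D.8]{zh2} she gives a dimension-free unsmoothing inequality for ellipsoids.

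The test functions of $d_m$ can have Euclidean gradient of length $\sqrt d$, so a large surface area does not by itself prevent (\ref{glbd}) from holding for all convex sets. In this paper we ask whether it does hold. The answer is yes for $m=1$ and no for every $m\geq2$. The obstruction is a polyhedron whose boundary has about $\sqrt d$ kinks in coordinate directions within reach of a typical boundary point. It produces the power $d^{(m-1)/4}$ and a second exponent $\frac2{m+3}$, and we prove that both are optimal. To our knowledge, neither has appeared before in this problem.

The results are stated in Section \ref{sec2} and applied briefly in Section \ref{sec3}. In Section \ref{sec4} we construct smooth upper and lower approximations to the indicator of a polyhedron. Section \ref{sec5} deduces the upper bounds and constructs the examples that give the lower bounds.

\section{General bounds}\label{sec2}

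Let $Y\sim\mathrm{MVN}_d(\mu,\Sigma)$ with $\Sigma$ invertible, and let $\sigma\in(0,1]$ satisfy $(\Sigma^{-1})_{jj}\leq\sigma^{-2}$ for all $j$. Equivalently, each coordinate of $Y$ has conditional variance at least $\sigma^2$ given the others. For $Y=Z$ we take $\sigma=1$.

\subsection{Bounded partial derivatives}

Define
\[
\Psi_m(\eps)=\min\Big\{1,\ \eps^{\frac1{m+1}}+\big(d^{\frac{m-1}4}\eps\big)^{\frac2{m+3}}\Big\}.
\]

\begin{theorem}\label{main}
Let $m,d\geq1$.

\noindent(i): Let $X$ be any random vector in $\R^d$, and put $\eps=\sigma^{-m}d_m(X,Y)$. Then
\begin{align}
\dc(X,Y)&\leq C_mL\,\Psi_m(\eps),\label{up1}\\
\dc(X,Y)&\leq C_m\big(L^{\frac12}d^{\frac{m-1}4}\eps\big)^{\frac1{m+1}}.\label{up2}
\end{align}
(ii): For every $\eps>0$ there is a random vector $X$ with $d_m(X,Z)\leq\eps$ and
\begin{equation}\label{low}
\dc(X,Z)\geq c_m\min\Big\{1,\ \big(L^{\frac m2}\eps\big)^{\frac1{m+1}}+\big(d^{\frac{m-1}4}\eps\big)^{\frac2{m+3}}\Big\}\geq c_m\Psi_m(\eps).
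\end{equation}
\end{theorem}

Combining (\ref{up2}) with (\ref{low}), at $\eps=L^{-1/2}$ or $\eps=d^{-(m-1)/4}$, gives the following.

\begin{corollary}\label{cor}
Let $\Lambda_m(d)$ be the least constant such that $\dc(X,Z)^{m+1}\leq\Lambda_m(d)\,d_m(X,Z)$ for all $X$. Then $c\sqrt L\leq\Lambda_1(d)\leq C\sqrt L$, and
\[
c_md^{\frac{m-1}4}\leq\Lambda_m(d)\leq C_m\sqrt L\,d^{\frac{m-1}4},\qquad m\geq2.
\]
\end{corollary}

\begin{remark}
(1): For $m\geq2$, part (ii) gives vectors with $d_m(X,Z)\leq d^{-(m-1)/4}$ and $\dc(X,Z)\geq c_m$. By (\ref{glbd}), their Kolmogorov distance to $Z$ tends to zero as a power of $d$. Conversely, $d_m(X,Z)=o(d^{-(m-1)/4}L^{-1/2})$ forces $\dc(X,Z)\to0$.

\noindent(2): The two terms of $\Psi_m$ are related by
\begin{equation}\label{cross}
\big(d^{\frac{m-1}4}\eps\big)^{\frac2{m+3}}=\eps^{\frac1{m+1}}\big(d^{\frac{m+1}2}\eps\big)^{\frac{m-1}{(m+1)(m+3)}}.
\end{equation}
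So, up to a logarithm, (\ref{glbd}) does extend to convex sets once $d_m(X,Z)\leq d^{-(m+1)/2}$. For $m\geq2$ the second term dominates above this threshold.

\noindent(3): The examples use only the bounds $\|\partial_j^mh\|\leq1$. Hence (ii) also holds for the larger metric $d_{[m]}$ of \cite{gl}. The first term in (\ref{low}) is attained on an orthant, so (\ref{glbd}) itself has the right order.

\noindent(4): For $m\geq2$ we do not close the logarithmic gap between the upper and lower bounds. We also do not track the dependence of the constants on $m$.
\end{remark}

\subsection{Bounded operator norms}

For $d_m^{\op}$ there is a single regime and no logarithmic gap.

\begin{theorem}\label{opthm}
Let $m,d\geq1$. Every random vector $X$ in $\R^d$ satisfies
\begin{equation}\label{up3}
\dc(X,Z)\leq C_m\big(d^{\frac m4}d_m^{\op}(X,Z)\big)^{\frac1{m+1}}.
\end{equation}
For every $\eps>0$ there is an $X$ with $d_m^{\op}(X,Z)\leq\eps$ and $\dc(X,Z)\geq c_m\min\{1,(d^{m/4}\eps)^{1/(m+1)}\}$.
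\end{theorem}

As recalled above, the cases $m\leq2$ of (\ref{up3}) are known.

\section{Examples}\label{sec3}

\begin{example}[Exchangeable pairs]
Let $X$ be centred with identity covariance, and suppose it belongs to an exchangeable pair satisfying the linearity condition of Reinert and R\"ollin. Their Theorem 2.1 in \cite{rr} bounds $d_3(X,Z)$ by an explicit quantity $\eps$. From this, \cite[Corollary 3.8]{gl} obtains $d_{\mathrm K}(X,Z)\leq CL^{3/8}\eps^{1/4}$. With the same $\eps$, (\ref{up1}) gives
\[
\dc(X,Z)\leq CL\big(\eps^{1/4}+d^{1/6}\eps^{1/3}\big).
\]
Apart from the logarithm, nothing better follows from a bound on $d_3$ alone for general random vectors.
\end{example}

\begin{example}[Martingales]
Let $X=\xi_1+\cdots+\xi_n$ be a sum of martingale differences in $\R^d$ whose conditional covariance matrices add up to $I_d$ almost surely. Lindeberg's replacement argument, as in \cite{bolt}, gives $d_3^{\op}(X,Z)\leq C\sum_i\E|\xi_i|^3$. By (\ref{up3}),
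\[
\dc(X,Z)\leq Cd^{3/16}\Big(\sum_{i=1}^n\E|\xi_i|^3\Big)^{1/4}.
\]
\end{example}

\section{Smooth approximations of indicators of polyhedra}\label{sec4}

Consider a polyhedron
\begin{equation}\label{poly}
K=\{x\in\R^d:\ip{\theta_i}x\leq b_i,\ 1\leq i\leq N\},
\end{equation}
where the $\theta_i$ are distinct unit vectors. Let $F_i=K\cap\{\ip{\theta_i}x=b_i\}$ and $S_i=\int_{F_i}\phi_d$, where $\phi_d$ is the standard normal density and integrals over $F_i$ are taken with respect to $(d-1)$-dimensional measure. Fix vectors $u_1,\ldots,u_d$ of length at most one, and write $[\theta]=\max_j|\ip\theta{u_j}|$. For the standard normal target the $u_j$ will be the coordinate vectors.

\subsection{Boundary layers}

The first two estimates in the next lemma are, up to constants, those behind Nazarov's proof \cite{naz} of Ball's bound. The third extends Nazarov's inequality from orthants to polyhedra with any number of facets. Its proof adapts his argument (see \cite{cck17}), with oblique prisms in place of normal ones.

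\begin{lemma}\label{surf}
If $K$ has nonempty interior, then
\[
\sum_i\frac{S_i}{1+b_i^+}\leq1,\qquad\sum_i(1+|b_i|)S_i\leq10\sqrt d,\qquad\sum_i[\theta_i]S_i\leq\sqrt{2\log(2d)}+2.
\]
\end{lemma}

\begin{proof}
The prisms $F_i+(0,\infty)\theta_i$ are disjoint, because nearest points in $K$ are unique. The $i$th has Gaussian measure $S_i\int_0^\infty e^{-sb_i-s^2/2}ds\geq S_i/(1+b_i^+)$. This proves the first estimate.

By the divergence theorem, $\sum_ib_iS_i=\E[(d-|Z|^2)\mathbf 1_K(Z)]$, which has absolute value at most $\sqrt{2d}$. Deleting the constraints with $b_i<0$ enlarges the remaining facets, so also $\sum_ib_i^+S_i\leq\sqrt{2d}$. Hence $\sum_i|b_i|S_i\leq3\sqrt{2d}$. The second estimate follows from $1+|b|\leq(1+b^+)^{-1}+2|b|$.

For the third, consider only indices with $[\theta_i]>0$, and choose $v_i\in\{\pm u_1,\ldots,\pm u_d\}$ with $\ip{\theta_i}{v_i}=[\theta_i]$. If $y=x+sv_i$ with $x\in F_i$ and $s>0$, then $(\ip{\theta_l}y-b_l)/[\theta_l]\leq s$ for all $l$, with equality for $l=i$. Two of the prisms $F_i+(0,\infty)v_i$ therefore meet only within a hyperplane, and so
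\[
\sum_i[\theta_i]\int_{F_i}\int_0^\infty\phi_d(x+sv_i)\,ds\,dx\leq1.
\]
Let $R=\sqrt{2\log(2d)}$. Where $\ip x{v_i}\leq R$, the inner integral is at least $\phi_d(x)/(1+R)$. These points contribute at most $1+R$ to $\sum_i[\theta_i]S_i$.

Now fix one of the at most $2d$ values $v$ taken by the $v_i$. A line parallel to $v$ meets $\bigcup_{v_i=v}F_i$ at most once, and the projection of $F_i$ onto $v^\perp$ has Jacobian $\ip{\theta_i}v/|v|\geq[\theta_i]$. So the points of these facets with $\ip xv>R$ contribute at most $\phi_1(R)\leq1/(2d)$. Summing over $v$ completes the proof.
\end{proof}

For $0<\delta\leq\frac15$, we give the $i$th constraint the width
\begin{equation}\label{width}
w_i=\delta\Big(\frac1{1+b_i^+}+\frac{1+|b_i|}{\sqrt d}+\frac{[\theta_i]}{\sqrt L}\Big).
\end{equation}
Note that $2\delta d^{-1/4}\leq w_i\leq3\delta(1+|b_i|)$.

\begin{lemma}\label{anti}
Let $0<w_i'\leq w_i$ and $f(x)=\max_i(\ip{\theta_i}x-b_i)/w_i'$. Then $\P(|f(Z)|\leq t)\leq C\delta t$ for all $t>0$.
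\end{lemma}

\begin{proof}
We may assume $t\leq1/(6\delta)$. The set $\{f\leq s\}$ is the polyhedron with offsets $b_i(s)=b_i+sw_i'$, and it has nonempty interior when $s>\inf f$. Let $S_i(s)$ be its facet measures. By the coarea formula, $f(Z)$ has density $\sum_iw_i'S_i(s)$. For $|s|\leq t$ we have $|b_i(s)-b_i|\leq(1+|b_i|)/2$, whence
\[
1+b_i(s)^+\leq2(1+b_i^+),\qquad1+|b_i|\leq2(1+|b_i(s)|).
\]
Thus $w_i$ is at most twice the expression (\ref{width}) with $b_i(s)$ in place of $b_i$. By Lemma \ref{surf}, the density is at most $C\delta$ on $[-t,t]$.
\end{proof}

\subsection{Gaussian smoothing of convex functions}

Let $W$ be an independent copy of $Z$. For a convex Lipschitz function $f$ and $\tau>0$, define
\[
f_\tau(x)=\E f(x+\tau W),\qquad E_\tau f=f_\tau-f,\qquad\overline f=f_\tau,\qquad\underline f=2f_{\tau/2}-f_\tau.
\]
The map $\tau\mapsto f_\tau(x)$ is convex, and $f_\tau\geq f$ by Jensen's inequality. Hence
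\begin{equation}\label{sand}
f-E_\tau f\leq\underline f\leq f\leq\overline f=f+E_\tau f.
\end{equation}
Moving $k-1$ derivatives onto the Gaussian kernel shows that, for $|v_1|,\ldots,|v_k|\leq1$,
\begin{equation}\label{der}
\|\partial_{v_1}\cdots\partial_{v_k}\overline f\|+\|\partial_{v_1}\cdots\partial_{v_k}\underline f\|\leq C_k\tau^{1-k}\|\partial_{v_1}f\|.
\end{equation}
At the scales we use, $E_\tau f$ is not uniformly small. We show instead that the exceptional set
\[
B_\tau(f)=\{x:|f(x)|\leq2E_\tau f(x)\}
\]
has small Gaussian measure. The first lemma uses reversibility. A small Gaussian step rarely decreases a convex function by much, so under the stationary law it rarely increases it by much.

\begin{lemma}\label{exch}
Let $f(x)=\max_i(\ip{a_i}x-c_i)$ be a finite maximum. Suppose that $0<\tau\leq\frac15$, and that $\tau|a_i|\leq1$ and $\tau^2|c_i|\leq1$ for all $i$. Then
\[
\P(Z\in B_\tau(f))\leq C\,\E e^{-f(Z)^2/50}.
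\]
\end{lemma}

\begin{proof}
Let $\rho=(1+\tau^2)^{-1/2}$, so that $1-\rho\leq\tau^2/2\leq\frac1{50}$. Put
\[
A=f(Z),\qquad A'=f(\rho(Z+\tau W)),\qquad\Delta=f(Z+\tau W)-f(Z).
\]
The pair $(A,A')$ is exchangeable. Since $|f(\rho y)-\rho f(y)|\leq(1-\rho)\max_i|c_i|\leq\frac12$,
\begin{equation}\label{step}
|A'-A-\rho\Delta|\leq\tfrac1{50}|A|+\tfrac12.
\end{equation}
Given $Z$, the variable $\Delta$ has mean $E_\tau f(Z)$, and its variance is at most $1$ by the Gaussian Poincar\'e inequality. So $\Delta\geq E_\tau f(Z)-2$ with conditional probability at least $\frac34$. If this happens and $20\leq|A|\leq2E_\tau f(Z)$, then $\Delta\geq\frac25|A|$, and (\ref{step}) gives $A'-A\geq|A|/3$. Therefore
\begin{align*}
\tfrac34\,\P\big(20\leq|A|\leq2E_\tau f(Z)\big)&\leq\P\big(A'-A\geq\max(|A|/3,6)\big)\\
&=\P\big(A-A'\geq\max(|A'|/3,6)\big).
\end{align*}
On the last event, $D=A-A'$ satisfies $D\geq6$ and $|A|\leq4D$. Then (\ref{step}) gives $-\Delta\geq\frac45D\geq|A|/5$. But $\Delta\geq\tau\ip{a_i}W$, where $i$ attains the maximum defining $f(Z)$. Hence $\P(-\Delta\geq|A|/5\mid Z)\leq e^{-A^2/50}$. Finally, $\P(|A|<20)\leq e^8\,\E e^{-A^2/50}$.
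\end{proof}

For homogeneous functions there is a bound of second order in $\tau$. It is the source of the exponent $\frac2{m+3}$ in (\ref{up1}).

\begin{lemma}\label{homog}
Let $g(x)=\max_i\ip{a_i}x$ be a finite maximum with all $|a_i|\leq1$, and let $\tau>0$. Then
\[
\P(Z\in B_\tau(g-1))\leq C\sqrt d\,\tau^2.
\]
\end{lemma}

\begin{proof}
Write $E_s=E_sg$. We first show that
\begin{equation}\label{energy}
\E\frac{E_s(Z)}{1+|g(Z)|}\leq s^2,\qquad s>0.
\end{equation}
Let $\rho=(1+s^2)^{-1/2}$, $A=g(Z)$ and $A'=g(\rho(Z+sW))$. By homogeneity,
\[
\rho E_s(Z)=\E[A'-A\mid Z]+(1-\rho)A.
\]
The function $\zeta(a)=1/(1+|a|)$ is $1$-Lipschitz, so exchangeability gives
\[
\E[\zeta(A)(A'-A)]=\tfrac12\E[(\zeta(A)-\zeta(A'))(A'-A)]\leq\tfrac12\E(A'-A)^2\leq(1-\rho)\E|\nabla g(Z)|^2.
\]
The last step follows from the Hermite expansion of $g$ and $1-\rho^k\leq k(1-\rho)$. Thus the left side of (\ref{energy}) is at most $2(1-\rho)/\rho\leq s^2$.

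If $x\in B_\tau(g-1)$ and $|g(x)-1|\geq\frac14$, then $1+|g(x)|\leq9|g(x)-1|\leq18E_\tau(x)$. By (\ref{energy}), such points have Gaussian measure at most $18\tau^2$.

We treat the remaining points ray by ray, using two facts. First, $E_s(x)/s$ is nondecreasing in $s$ by convexity, so
\begin{equation}\label{scale}
E_{2\tau}(\lambda x)=\lambda E_{2\tau/\lambda}(x)\geq2E_\tau(x),\qquad0<\lambda\leq2.
\end{equation}
Second, the density $p$ of $R=|Z|$ satisfies
\begin{equation}\label{radial}
rp(r)\leq12\sqrt d\,\P(R\leq6r/5),\qquad r>0.
\end{equation}
To see this, note that $q(r)=rp(r)$ is proportional to $r^de^{-r^2/2}$. For $r\leq\sqrt d$ and $0\leq v\leq1/(6\sqrt d)$, we have $q(re^v)/q(r)\geq e^{-2dv^2}\geq\frac12$. Integrating in $v$ gives (\ref{radial}) for such $r$. It extends to $r\geq\sqrt d$ because $q$ decreases there.

Fix a unit vector $\theta$ with $g(\theta)=1/r_0>0$; other rays contain no point with $|g-1|<\frac14$. Let $\beta=\inf_{0<r\leq3r_0/2}E_{2\tau}(r\theta)$. If $r\theta\in B_\tau(g-1)$ and $|r/r_0-1|<\frac14$, then (\ref{scale}) gives $|r/r_0-1|\leq\beta$. By (\ref{radial}), the probability that $R$ takes such a value is at most
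\[
C\sqrt d\,\beta\,\P(R\leq3r_0/2)\leq C\sqrt d\;\E\frac{E_{2\tau}(R\theta)}{1+|g(R\theta)|}.
\]
Averaging over $\theta$ and applying (\ref{energy}) with $s=2\tau$ completes the proof.
\end{proof}

\subsection{The approximating functions}

\begin{proposition}\label{approx}
Let $K$ be as in (\ref{poly}) and let $0<\delta\leq\frac15$. Make either of the choices
\begin{align*}
\text{(a)}&\quad\tau=\delta d^{-1/4},&&\delta'=\delta;\\
\text{(b)}&\quad\tau=\min\big\{\delta/2,\ (\delta/(L\sqrt d))^{1/2}\big\},&&\delta'=\delta\log(eL).
\end{align*}
Then there are smooth functions $0\leq h^-\leq\mathbf 1_K\leq h^+\leq1$ with $\E[h^+(Z)-h^-(Z)]\leq C\delta'$ and
\begin{equation}\label{hder}
\|\partial_{v_1}\cdots\partial_{v_k}h^\pm\|\leq C_k\lambda(\lambda+\tau^{-1})^{k-1},\qquad k\geq1.
\end{equation}
Here $\lambda=d^{1/4}/\delta$ is valid for all $v_l$ of length at most one, and $\lambda=\sqrt L/\delta$ is valid when all $v_l\in\{u_1,\ldots,u_d\}$.
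\end{proposition}

\begin{proof}
We divide the constraints into classes. In case (a) there is one class $I_0$, containing every index, and we set $w_i'=w_i$.

In case (b), let $I_0=\{i:b_i<1\}$, and set $w_i'=w_i$ on $I_0$. If $b_i\geq1$, then $\delta/\sqrt d\leq w_i/b_i\leq6\delta$. Put such an $i$ in the class $I_J$, $J\geq1$, for which $s_J\leq w_i/b_i<2s_J$, where $s_J=2^{J-1}\delta/\sqrt d$. Set $w_i'=s_Jb_i$.

In both cases $w_i/2\leq w_i'\leq w_i$. Discard empty classes, and let $n$ be the number that remain. Thus $n=1$ in case (a) and $n\leq CL$ in case (b). Define
\[
f_J(x)=\max_{i\in I_J}\frac{\ip{\theta_i}x-b_i}{w_i'},\qquad f=\max_Jf_J,
\]
so that $K=\{f\leq0\}$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. We combine the classes with the usual smooth maximum (see \cite{cck13}):
\[
h^+=\chi\Big(\log\sum_Je^{\underline{f_J}}-\log n\Big),\qquad h^-=\chi\Big(\log\sum_Je^{\overline{f_J}}+1\Big).
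\]
By (\ref{sand}), $h^-\leq\mathbf 1_K\leq h^+$.

Outside $\bigcup_JB_\tau(f_J)$, both $\underline{f_J}$ and $\overline{f_J}$ are within $|f_J|/2$ of $f_J$ for every $J$. At such a point, $f\geq2+2\log n$ implies $h^+=0$, and $f\leq-2-2\log n$ implies $h^-=1$. By Lemma \ref{anti},
\[
\E[h^+(Z)-h^-(Z)]\leq C\delta(1+\log n)+\sum_J\P(Z\in B_\tau(f_J)).
\]
For $i\in I_0$ we have $w_i\geq\tau$ and $\tau^2|b_i|/w_i\leq\tau^2\sqrt d/\delta\leq1$ in both cases. Lemmas \ref{exch} and \ref{anti}, applied to $f_0$, bound the term $J=0$ by $C\delta$. For $J\geq1$ we have $f_J=(g_J-1)/s_J$, where $g_J(x)=\max_{i\in I_J}\ip{\theta_i/b_i}x$. Lemma \ref{homog} bounds each of these terms by $C\sqrt d\,\tau^2\leq C\delta/L$. The total is at most $C\delta'$.

It remains to prove (\ref{hder}). By (\ref{width}), $\|\partial_{v_l}f_J\|\leq2\lambda$ for either value of $\lambda$. The $r$th order partial derivatives of $y\mapsto\log\sum_Je^{y_J}$ are joint cumulants of the indicators of the values of a random index. By the moment--cumulant formula, their absolute values sum to at most $C_r$, whatever $n$ is. The chain rule and (\ref{der}) now bound the left side of (\ref{hder}) by $C_k\sum_{r=1}^k\lambda^r\tau^{r-k}$.
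\end{proof}

\section{Proofs of the bounds of Section \ref{sec2}}\label{sec5}

\subsection{The upper bounds}

\noindent\emph{Proof of (\ref{up1}), (\ref{up2}) and (\ref{up3}).}
The boundary of a convex set is a null set for $Y$. Its closure is a decreasing limit of polyhedra, and its interior is empty or an increasing limit of polyhedra. It therefore suffices to consider polyhedra.

Write $Y=\mu+\Sigma^{1/2}Z$ and take $u_j=\sigma\Sigma^{-1/2}e_j$, which has length at most one. Use the test functions $y\mapsto h^\pm(\Sigma^{-1/2}(y-\mu))$, with $h^\pm$ from Proposition \ref{approx}. For $\eps=\sigma^{-m}d_m(X,Y)$, this gives
\begin{equation}\label{master}
\dc(X,Y)\leq C\delta'+C_m\frac{\sqrt L}\delta\Big(\frac{\sqrt L}\delta+\frac1\tau\Big)^{m-1}\eps.
\end{equation}
We may assume $\eps>0$. If a value of $\delta$ chosen below exceeds $\frac15$, then the claimed bound follows from $\dc\leq1$.

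With choice (a), since $\sqrt L\leq Cd^{1/4}$, the right side of (\ref{master}) is at most
\[
C\delta+C_m\sqrt L\,d^{(m-1)/4}\delta^{-m}\eps.
\]
Taking $\delta^{m+1}=\sqrt L\,d^{(m-1)/4}\eps$ proves (\ref{up2}). Using $\lambda=d^{1/4}/\delta$ in (\ref{hder}) gives in the same way $\dc(X,Z)\leq C\delta+C_md^{m/4}\delta^{-m}d_m^{\op}(X,Z)$, and (\ref{up3}) follows.

With choice (b), (\ref{master}) yields
\[
\dc(X,Y)\leq C\delta\log(eL)+C_mL^{\frac m2}\Big(\delta^{-m}+\delta^{-\frac{m+1}2}d^{\frac{m-1}4}\Big)\eps.
\]
Write $\Psi=\Psi_m(\eps)$ and take $\delta=L^{m/(m+3)}\Psi$. As $\delta\leq\frac15$, we have $\Psi<1$, so $\eps\leq\Psi^{m+1}$ and $d^{(m-1)/4}\eps\leq\Psi^{(m+3)/2}$. The second term is therefore at most $C_m\delta$. Since $L^{m/(m+3)}\log(eL)\leq C_mL$, this proves (\ref{up1}).\hfill$\Box$

\subsection{Lower bounds from flat facets}

\begin{lemma}\label{flat}
Let $K$ in (\ref{poly}) have nonempty interior. Let $B\geq1$, and suppose that $\Gamma=\sum_{b_i\leq B}S_i\geq c_0B$ for some $c_0\in(0,1]$. For every $\eps>0$ there is an $X$ such that
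\[
|\E h(X)-\E h(Z)|\leq\eps\max_i\|\partial_{\theta_i}^mh\|
\]
for all bounded $h\in C^m(\R^d)$, and
\[
\P(X\in K)-\P(Z\in K)\geq c_mc_0\min\{1,(B^m\eps)^{1/(m+1)}\}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the polynomial of degree less than $m$ such that $\int_0^1PQ=Q(0)$ for all polynomials $Q$ of degree less than $m$. Put $\kappa=e^{-2}/\max_{[0,1]}|P|$ and $\alpha=\min\{1/B,(\eps/\Gamma)^{1/(m+1)}\}$. Define the law of $X$ by
\[
\E h(X)=\E h(Z)+\kappa\alpha\sum_{b_i\leq B}\int_{F_i}\Big(h(x)-\int_0^1h(x+\alpha s\theta_i)P(s)\,ds\Big)\phi_d(x)\,dx.
\]
This measure has total mass one. It is nonnegative because the normal prisms are disjoint and $\phi_d(x+\alpha s\theta_i)\geq e^{-2}\phi_d(x)$ throughout the range of integration. By Taylor's theorem,
\[
|\E h(X)-\E h(Z)|\leq\Gamma\alpha^{m+1}\max_i\|\partial_{\theta_i}^mh\|.
\]
Taking $h=\mathbf 1_K$ in the definition gives $\P(X\in K)-\P(Z\in K)=\kappa\alpha\Gamma$. Both claims follow from the choice of $\alpha$.
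\end{proof}

\noindent\emph{Proof of the lower bound in Theorem \ref{opthm}.}
Nazarov \cite{naz} constructed polyhedra in $\R^d$ with $\sum_iS_i\geq cd^{1/4}$; for bounded $d$ a half-space will do. Take $B=Cd^{1/4}$ with $C$ large. By the second estimate of Lemma \ref{surf}, the facets with $b_i>B$ carry at most half of this sum. Now apply Lemma \ref{flat}.\hfill$\Box$

\medskip

Next take the orthant $K=(-\infty,b]^d$, where $\Phi(b)=1-1/(2d)$ and $\Phi$ is the standard normal distribution function. Let $B=1+b$. The standard normal tail estimates give $B\geq c\sqrt L$ and $\Gamma=d\phi_1(b)\Phi(b)^{d-1}\geq cB$. The normals are coordinate vectors, so Lemma \ref{flat} gives an $X$ with
\begin{equation}\label{orth}
d_m(X,Z)\leq\eps,\qquad d_{\mathrm K}(X,Z)\geq c_m\min\{1,(L^{m/2}\eps)^{1/(m+1)}\}.
\end{equation}

\subsection{Lower bounds from kinks}

The main example is defined by many constraints, each on the $\ell_1$ norm of about $\sqrt d$ coordinates. We choose the coordinate sets at random, following the idea of Talagrand's random monotone set \cite{tal} and Nazarov's random polyhedron \cite{naz}. We then find the constraint that is nearly active, and resample those of its coordinates that lie near the kink of $|\cdot|$ at zero. The resampling preserves $m-1$ moments but increases the mean absolute value.

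Let $(Z_{ij})_{i,j\leq k}$ be independent standard normal variables, let $0<\eta\leq k^{-1/2}$, and put $\psi(u)=\max(|u|,\eta)$. For a \emph{word} $\pi\in\{1,\ldots,k\}^k$, define
\[
U_\pi=\sum_{i=1}^k\psi(Z_{i\pi(i)}),\qquad n_\pi=\#\{i:|Z_{i\pi(i)}|<\eta\}.
\]

\begin{lemma}\label{words}
There are absolute constants $C_0,C,c$ with the following property. If $k\eta\geq C$, then there are $t>0$ and words $\pi_1,\ldots,\pi_N$ such that the disjoint events
\[
G_l=\big\{t+1\leq U_{\pi_l}\leq t+C_0,\ \ k\eta/5\leq n_{\pi_l}\leq k\eta,\ \ U_{\pi_{l'}}\leq t\text{ for all }l'\neq l\big\}
\]
have total probability at least $c$.
\end{lemma}

\begin{proof}
Since $C\leq k\eta\leq\sqrt k$, we may take $k$ to be large and $\eta$ small. Let $M=\int e^\psi\phi_1$, and let $Q$ be the law with density $e^\psi\phi_1/M$. Under $Q$, and under $Q$ conditioned on $|u|\geq\eta$, the variance of $\psi$ is bounded below and its third moment is bounded above, by absolute constants. Let $a$ be the mean of $\psi$ under the conditioned law, and put
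\[
t=ka,\qquad p=M^ke^{-t}/\sqrt k.
\]

Fix a word $\pi$, and give its $k$ coordinates the law $Q$. As $\eta\to0$,
\[
\frac{Q(|u|<\eta)}\eta\to\frac{\sqrt{2/\pi}}{2e^{1/2}\Phi(1)}=0.287\ldots
\]
(in this display only, $\pi$ is the usual constant). So by Chebyshev's inequality, $k\eta/5\leq n_\pi\leq k\eta$ with probability at least $\frac12$. Given such a value $n$ of $n_\pi$, the variable $U_\pi$ equals $n\eta$ plus a sum of $k-n$ i.i.d.\ terms of mean $a$. Its conditional mean is within $a\sqrt k$ of $t$. By the Berry--Esseen theorem, for a large absolute $C_0$ and all large $k$, it lies in $[t+1,t+C_0]$ with conditional probability at least $k^{-1/2}$. The normal law has density $M^ke^{-U_\pi}$ with respect to $Q^{\otimes k}$. Hence, under the normal law,
\begin{equation}\label{first}
\P\big(t+1\leq U_\pi\leq t+C_0,\ k\eta/5\leq n_\pi\leq k\eta\big)\geq c_1p,\qquad c_1=\tfrac12e^{-C_0}.
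\end{equation}

Now let $\pi,\pi'$ agree in exactly $r$ places, and tilt the normal law by $e^{U_\pi+U_{\pi'}}$. The normalising constant is $M_2^rM^{2(k-r)}$, where $M_2=\int e^{2\psi}\phi_1\leq C$. Under the tilted law, given the shared coordinates, $U_\pi$ and $U_{\pi'}$ are independent. By the Berry--Esseen theorem, each puts mass at most $C(k-r+1)^{-1/2}$ on any unit interval. Undoing the tilt and summing over unit intervals above $t$ gives
\[
\P(U_\pi>t,\ U_{\pi'}>t)\leq\frac{CM_2^rM^{2(k-r)}e^{-2t}}{k-r+1}\leq C(2M_2)^rp^2.
\]
Here we used $M\geq1$ and $k\leq(r+1)(k-r+1)$. For independent uniformly random words, $r$ is $\mathrm{Bin}(k,1/k)$, so $\E(2M_2)^r\leq e^{2M_2}$. The averaged probability is therefore at most $C_1p^2$, with $C_1$ absolute.

Choose $N=\lceil c_1/(2C_1p)\rceil$ words independently and uniformly. Averaged over this choice,
\[
\sum_l\P(G_l)\geq N\big(c_1p-(N-1)C_1p^2\big)\geq\frac{c_1^2}{4C_1}.
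\]
Some choice of words does at least as well as the average.
\end{proof}

\begin{proposition}\label{kink}
Let $d\geq k^2+1$ and $C_m/k\leq\delta\leq1$, with $C_m$ sufficiently large. Then there is a random vector $X$ in $\R^d$ such that
\[
\dc(X,Z)\geq c_m\delta,\qquad d_m(X,Z)\leq2\,\delta^{\frac{m+3}2}k^{-\frac{m-1}2}.
\]
\end{proposition}

\begin{proof}
Label $k^2+1$ of the coordinates as $x_0$ and $(x_{ij})_{i,j\leq k}$. Put $\eta=\sqrt{\delta/k}$. Then $k\eta=\sqrt{\delta k}$ is large, and Lemma \ref{words} applies. Write $n_l=n_{\pi_l}$, and define
\[
T_l(x)=\sum_{i=1}^k|x_{i\pi_l(i)}|,\qquad K=\{x:x_0+T_l(x)\leq t\text{ for all }l\leq N\}.
\]
The set $K$ is convex.

\emph{The resampling law.} Let $\nu_0$ be the law of $Z_{11}/\eta$ given $|Z_{11}|<\eta$. Its density on $(-1,1)$ is at least $\frac14$. Let $\varphi$ be $|u|$ minus its orthogonal projection in $L^2(-1,1)$ onto the polynomials of degree less than $m$. Then
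\[
\nu_1(du)=\nu_0(du)+\frac{\varphi(u)}{4\sup|\varphi|}\,du
\]
is a probability measure on $(-1,1)$, and its moments of order less than $m$ agree with those of $\nu_0$. Moreover,
\[
\kappa:=\int|u|\,d\nu_1-\int|u|\,d\nu_0=\frac{\int\varphi^2}{4\sup|\varphi|}\in(0,1]
\]
depends only on $m$.

\emph{The vector $X$.} Let $\mathcal F$ be generated by $Z_0$, the unlabelled coordinates, and the variables $Z_{ij}\mathbf 1_{|Z_{ij}|\geq\eta}$. Given $\mathcal F$, the variables $Z_{ij}/\eta$ with $|Z_{ij}|<\eta$ are independent with law $\nu_0$. Put $V_l=\E[T_l(Z)\mid\mathcal F]$, and define the $\mathcal F$-measurable events
\[
H_l=G_l\cap\big\{\tfrac13\kappa n_l\eta\leq t-Z_0-V_l\leq\tfrac23\kappa n_l\eta\big\},\qquad H=\bigcup_lH_l.
\]
On $G_l$ we have $\delta/5\leq n_l\eta\leq\delta$, and for $l'\neq l$,
\begin{equation}\label{lead}
T_{l'}(Z)\leq U_{\pi_{l'}}\leq t\leq U_{\pi_l}-n_l\eta\leq T_l(Z)\leq t+C_0.
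\end{equation}
So $H_l$ confines $Z_0$ to a subinterval of $[-C_0-1,0]$ of length between $\kappa\delta/15$ and $\delta$. As $Z_0$ is independent of $(Z_{ij})$, Lemma \ref{words} gives
\begin{equation}\label{PH}
c_m\delta\leq\P(H)\leq\delta.
\end{equation}
Outside $H$, let $X=Z$. On $H_l$, obtain $X$ from $Z$ by replacing each of the $n_l$ coordinates $Z_{i\pi_l(i)}$ that lie in $(-\eta,\eta)$ by $\eta$ times an independent sample from $\nu_1$.

\emph{The convex distance.} The replacement changes no $U_\pi$ or $n_\pi$, so (\ref{lead}) also holds for $X$. Thus on $H_l$ the $l$th constraint alone decides whether $Z$ or $X$ lies in $K$. Given $\mathcal F$, the variables $T_l(Z)$ and $T_l(X)$ have means $V_l$ and $V_l+\kappa n_l\eta$, and variances at most $n_l\eta^2$. By Chebyshev's inequality, on $H_l$,
\[
\P(Z\notin K\mid\mathcal F)+\P(X\in K\mid\mathcal F)\leq\frac{18}{\kappa^2n_l}\leq\frac{90}{\kappa^2\sqrt{\delta k}}\leq\frac12,
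\]
provided $C_m$ is large enough. Hence $\P(Z\in K)-\P(X\in K)\geq\frac12\P(H)\geq c_m\delta$.

\emph{The smooth distance.} Suppose that $\|\partial_j^mh\|\leq1$ for every $j$. Condition on $\mathcal F$ and replace the coordinates one at a time. The moments of order less than $m$ agree, so by Taylor's theorem each replacement changes the conditional expectation of $h$ by at most $2\eta^m$. There are at most $k\eta$ replacements on $H$ and none outside $H$. By (\ref{PH}),
\[
|\E h(X)-\E h(Z)|\leq2\delta k\eta^{m+1}=2\,\delta^{\frac{m+3}2}k^{-\frac{m-1}2}.\qedhere
\]
\end{proof}

\noindent\emph{Proof of part (ii) of Theorem \ref{main}.}
Fix a large constant $D$ depending only on $m$. If $d\leq D$ or $\eps\leq Dd^{-(m+1)/2}$, then (\ref{cross}) shows that $\Psi_m(\eps)\leq C_m\min\{1,\eps^{1/(m+1)}\}$. In this case (\ref{orth}) already gives (\ref{low}).

Otherwise, put
\[
k=\lfloor\sqrt{d-1}\rfloor,\qquad\delta=\min\big\{1,(k^{(m-1)/2}\eps/2)^{2/(m+3)}\big\}.
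\]
Then $\delta k=\min\{k,(k^{m+1}\eps/2)^{2/(m+3)}\}$ exceeds the constant of Proposition \ref{kink} when $D$ is large enough. That proposition gives an $X$ with $d_m(X,Z)\leq\eps$ and
\[
\dc(X,Z)\geq c_m\min\big\{1,(d^{(m-1)/4}\eps)^{2/(m+3)}\big\}.
\]
Of this vector and the one in (\ref{orth}), the one with the larger convex distance satisfies (\ref{low}).\hfill$\Box$

\end{document}
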